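# Efficient Adaptation to Global and Idiosyncratic Shocks of Any Size Takes Exactly Twice as Many Factors in a Large Gaussian Factor Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Wu and Yang (2024) base a minimum variance portfolio on a weighted principal component analysis (PCA) that is meant to adapt to global and idiosyncratic shocks without telling them apart. We determine how far such adaptation can go. There are $p$ assets, $T=O(p)$ days and a known, fixed number $m$ of strong factors. Errors are Gaussian and independent over time. On any day the factors and the idiosyncratic volatility may be arbitrarily large, provided that ordinary days carry information of order $T$ about every factor. The benchmark for estimating the loadings is generalized least squares with all shocks known.

Let $\delta$ bound the in-sample second moment of the factors. With at least $m$ but fewer than $2m$ fitted factors, the minimax squared error is of order $1+\delta/p$ times the benchmark. With $2m$ fitted factors, an explicit estimator attains the benchmark with leading constant one, for shocks of every size. Huber-weighted PCA can lose a factor of order $\min(\delta,T)$, already when $m=1$. In a diversifiable market with spherical errors and $p\asymp T$, hedging our $2m$ factors gives excess variance of the optimal order. Hedging fewer factors, fitted by any rotation-equivariant method, can be worse by a factor of order $\delta/p$.

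## 1 Introduction

A day with extreme returns can be the best observation in a sample or the worst. If the common factors moved, it reveals the loadings with unusual precision. If idiosyncratic volatility jumped, it deserves almost no weight. Both can happen on the same day.

Fan, Wu and Yang (2024), henceforth FWY, treat these global and idiosyncratic shocks by one device. They extend the POET method of Fan, Liao and Mincheva (2013) by running an $m$-factor PCA with a Huber weight on each day. Their consistency theory lets the second moment $\delta$ of the factors diverge, under conditions that include $\delta=o(p)$ and $\delta\sqrt p=o(T)$.

We ask how large the shocks can be before ignorance of their type costs accuracy, and what removes that cost. In the model of Section 2, the limit for $m$-factor methods is exactly $\delta=o(p)$. Beyond it, no choice of weights helps. The remedy is to fit more factors, and the required number is $2m$.

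To see why, suppose that one factor makes the same very large move on two days, and that one of these days also has high idiosyncratic volatility. The difference of the two return vectors reveals only the sum of the two noise variances. The other days are too imprecise to show which of the two is clean. A fitted line must therefore risk the wrong choice, whereas a fitted plane can contain both days. This can happen once for each factor. Our main work is to show that no pattern of shocks requires more.

### 1.1 MVP Preliminaries

For a covariance matrix $\Sigma_r$, the minimum variance portfolio (MVP) and its risk are
$$W^*=R_{\min}\Sigma_r^{-1}1_p,\qquad R_{\min}=(1_p^\top\Sigma_r^{-1}1_p)^{-1}.$$
The relative excess variance of a portfolio with $1_p^\top W=1$ is
$$\mathrm{EV}(W)=W^\top\Sigma_rW/R_{\min}-1 .$$
Let $P_V$ be the projection onto a fitted loading space $V$, and $P_V^\perp=I-P_V$. The portfolio that hedges $V$ is
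$$W_V=P_V^\perp1_p/\|P_V^\perp1_p\|^2 .$$
It is the limit, as $\lambda\to\infty$, of the MVP for the fitted covariance matrix $\lambda P_V+I$.

### 1.2 A Brief Literature Review

Huber weighting of days is also studied by He et al. (2023), and risk consistency of factor-based portfolios by Ding, Li and Zheng (2021). Hong et al. (2023) derive optimal PCA weights for finitely many noise levels and identically distributed factor values. Hong et al. (2021) and Wang et al. (2026) study likelihood methods for such grouped data. HeteroPCA (Zhang, Cai and Wu, 2022; Zhou and Chen, 2023) allows unknown variances. It assumes incoherence, and its bounds involve the largest noise levels rather than the precision-weighted information.

The closest earlier result concerns a common mean observed with unknown spherical variances. This is essentially our problem with $m=1$ and known factor values. In high dimension, Chierichetti et al. (2014) nearly match the known-variance rate *after deleting the most accurate observation*. Compton and Valiant (2024) lower the dimension needed, and Diakonikolas et al. (2025) treat non-spherical noise. We keep the most accurate observations, obtain the constant one, and allow any fixed number of latent factors. We also find the exact dimension that this requires.

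Extra fitted factors are known to be harmless in several settings (Moon and Weidner, 2015; Fan and Liao, 2022). We know of no earlier result showing that $2m$ are necessary and sufficient for efficiency.

Several ingredients are classical. The difficulty of separating two error variances goes back to Grubbs (1948). Leave-one-out residual variances come from Guttman (1953), and variance equations based on residuals from Hartley, Rao and Kiefer (1969). Behind Lemma 1 is a rank argument familiar from factor identification (Anderson and Rubin, 1956): two $m$-factor decompositions of one matrix differ by a diagonal matrix of rank at most $2m$. We need a stable version that covers all plausible decompositions at once.

### 1.3 Our Contributions

The following hold under Assumptions 1 and 2 below.

1. An explicit $2m$-factor estimator is asymptotically as accurate as knowing every shock, with no bound on the shock sizes (Theorem 1).
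2. Every estimator with fewer than $2m$ factors loses a factor of order $1+\delta/p$ in the worst case, and an $m$-factor estimator attains this order (Theorems 2 and 3). In a one-factor example, the FWY weights lose a factor of order $\min(\delta,T)$ (Proposition 1).
3. With spherical errors, a diversifiable market and $p\asymp T$, the same separation holds for portfolios that hedge a rotation-equivariant fit (Theorem 4).

### 1.4 Organization

Section 2 gives the model and Section 3 the estimator. Section 4 states the results, and Section 5 concludes. The appendices contain the proofs.

We write $\|\cdot\|$ for the Euclidean or spectral norm and $s_j(\cdot)$ for the $j$th largest singular value. For a matrix $A$, $P_A$ projects onto its column space $\mathrm{col}(A)$. The space of vectors supported on $S$ is $\mathbb R^S$, and $P_S$ projects onto it. The abbreviation "whp" means with probability tending to one as $T\to\infty$. All such statements and all $O_p$ terms are uniform in the parameters. The constants $c,C>0$ depend only on $m$ and on the constant $C_0$ of Section 4.1.

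## 2 Factor Model with Shocks

The returns are
$$r_t=BF_t+\sigma_te_t,\qquad t=1,\dots,T,$$
where $B$ is $p\times m$. The factor values $F_t\in\mathbb R^m$ and the volatilities $\sigma_t$ are unknown and nonrandom. Equivalently, we condition on them. A global shock is a large $F_t$, and an idiosyncratic shock is a large $\sigma_t$. Put
$$x_t=F_t/\sigma_t,\qquad J=\sum_t x_tx_t^\top,\qquad \Sigma_F=\frac1T\sum_tF_tF_t^\top .$$
Let $X$ have rows $x_t^\top$, let $E$ have columns $e_t$, and let $R$ have columns $r_t$. We normalize $\mathbb E\|e_t\|^2=p$.

An investor who knows every $(F_t,\sigma_t)$ can use generalized least squares (GLS), which gives $B+EXJ^{-1}$. Its mean squared error for $B\xi$ is $p\,\xi^\top J^{-1}\xi$. We define the *inefficiency* of a subspace $V$ by
$$\mathcal I(V)=\sup_{\xi\ne0}\frac{\mathrm{dist}^2(B\xi,V)}{p\,\xi^\top J^{-1}\xi}=\frac1p\|P_V^\perp BJ^{1/2}\|^2 .$$
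An estimator with $k$ fitted factors is a data-dependent subspace of dimension at most $k$. We call it *efficient* if $\mathcal I\le1+o_p(1)$. Theorem 2(a) shows that the value one cannot be improved.

## 3 Estimation Approach

### 3.1 Relation with Weighted PCA

Weighted PCA commits to one vector of day weights. We instead compute all noise variances that agree with the data. A day whose variance remains ambiguous enters the fitted space as a separate direction. The other days are pooled.

### 3.2 Computation Algorithm

Set $K=\lceil4C_0\rceil$, $n_0=\lceil\sqrt T\rceil$, $n=K(n_0+m)$ and $\gamma=T^{-1/5}$. For a positive vector $v$, write $D_v=\mathrm{diag}(v)^{1/2}$.

**Algorithm 1.**

*Step 1 (condense the sample).* Assign the days independently and uniformly to $K$ groups. In each group:

- Divide each $r_t$ by its distance from the span of the other returns in the group.
- Compute the $m$ leading right singular vectors of the rescaled returns. Set aside the $n_0$ days whose rows in this matrix have the largest norms.
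- Compute the $m$ leading left singular vectors of the remaining rescaled returns.

Let $Y=(y_1,\dots,y_n)$ collect the set-aside returns and the left singular vectors of all groups. Let $U$ hold the left singular vectors of the first group, and put $\Phi=Y^\top U$.

*Step 2 (plausible variances).* Let $\mathcal V$ be the set of $v\in\mathbb R^n$ with $0\le v_t\le2\|y_t\|^2$ for all $t$ and
$$\Big|\sum_tv_ta_t^2-\|Ya\|^2\Big|\le\gamma\|Ya\|^2\quad\text{whenever }\Phi^\top a=0. \tag{3.1}$$

*Step 3 (keep the ambiguous columns).* Let $\bar v_t$ and $\underline v_t$ be the maximum and minimum of $v_t$ over $\mathcal V$, and let $v^{(t)}$ be a maximizer. Put
$$S=\{t:\underline v_t<(1-\sqrt\gamma)\bar v_t\},\qquad v^0=\frac1{|S|+1}\Big(\sum_{t\in S}v^{(t)}+\frac1n\sum_{t=1}^nv^{(t)}\Big).$$
Let $H$ project onto $\mathrm{col}(D_{v^0}^{-1}\Phi)$. Let $\mathcal A_0$ be spanned by $\mathbb R^S$ and the $2m-|S|$ leading left singular vectors of $P_{S^c}H$, omitting those with singular value zero. Put $\mathcal A=D_{v^0}^{-1}\mathcal A_0$ and return $\hat V=Y\mathcal A$.

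The set $\mathcal V$ is compact and convex, and Step 3 solves $2n=O(\sqrt T)$ semidefinite programs. If a step is undefined, return $\{0\}$. Ties and signs are settled by rules that depend only on $R^\top R$. The estimator is then *rotation-equivariant*: $\hat V(OR)=O\hat V(R)$ for every orthogonal $O$.

## 4 Assumptions and Asymptotic Theory

### 4.1 Basic Assumptions

Fix $m\geq1$ and a constant $C_0\ge2m$, both known.

**Assumption 1.**

(a) The $e_t$ are independent $N(0,\Sigma_e)$ vectors, $\mathrm{tr}\,\Sigma_e=p$, and the eigenvalues of $\Sigma_e$ lie in $[1/C_0,C_0]$.

(b) The eigenvalues of $B^\top B/p$ lie in $[1/2,2]$.

(c) $T\le C_0p$.

The matrix $\Sigma_e$ is unknown and need not be sparse. There is no upper bound on $p$.

**Assumption 2.** All $\sigma_t\ge1$. The set of ordinary days, $\mathcal O=\{t:\|x_t\|^2\le C_0\}$, satisfies $\sum_{t\in\mathcal O}x_tx_t^\top\succeq(T/C_0)I_m$.

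Subject to this, the shocks are arbitrary. They may affect most days, and a single day may carry almost all the information about a factor.

Let $\mathcal P(\delta)$ be the set of parameters that satisfy both assumptions and $\|\Sigma_F\|\le\delta$. The number $\delta$ may depend on $T$. It is the in-sample counterpart of the $\delta$ of FWY.

### 4.2 Asymptotic Theory

For factor values $\Phi$ and variances $v$, the GLS weight vectors span $\mathrm{col}(D_v^{-2}\Phi)$. Our first result is deterministic. It says that one space of dimension $2m$ nearly contains these weights for all plausible $v$.

**Lemma 1.** *There are $\gamma_m,C_m>0$, depending only on $m$, with the following property. Let $Y$ and $\Phi$ be any $p\times n$ and $n\times m$ matrices, and let $0<\gamma\le\gamma_m$. Suppose that $\mathcal V$ contains a positive vector. Then $|S|\le2m$, $\dim\mathcal A\le2m$, and every positive $v\in\mathcal V$ satisfies*
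$$\big\|P^\perp_{D_v\mathcal A}\,P_{D_v^{-1}\Phi}\big\|\le C_m\sqrt\gamma .$$

**Theorem 1.** *The estimator $\hat V$ has dimension at most $2m$. Uniformly over $\mathcal P(\infty)$, whp,*
$$\mathcal I(\hat V)\le1+CT^{-1/10}.$$

The next theorem shows that neither the constant nor the dimension can be lowered.

**Theorem 2.** *Fix $\epsilon\in(0,1)$.*

(a) *Let $V$ have a fixed number of fitted factors. It may use $\Sigma_e$ and every $(F_t,\sigma_t)$. For any $\Sigma_e$ and any shocks satisfying the assumptions,*
$$\sup_B\mathbb P\{\mathcal I(V)\ge1-\epsilon\}\to1,$$
*where $B$ ranges over Assumption 1(b).*

(b) *Let $V$ have at most $2m-1$ fitted factors, and let $\delta\ge2$. For all large $T$, some parameter in $\mathcal P(\delta)$ has*
$$\mathbb P\big\{\mathcal I(V)\ge(1-\epsilon)(1+c\,\delta/p)\big\}\ge1/3 .$$
*Here $c>0$ depends only on $m$. This holds even if $V$ is told that $\Sigma_e=I$, and is told every $F_t$ and the unordered list of the $\sigma_t$.*

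**Theorem 3.** *For every $\epsilon\in(0,1)$ there are an estimator $\hat L$ with $m$ fitted factors and a constant $C_\epsilon$ such that the following holds. For all large $T$, every $\delta$ and every parameter in $\mathcal P(\delta)$,*
$$\mathbb P\big\{\mathcal I(\hat L)\le1+\epsilon+C_\epsilon\,\delta/p\big\}\ge1-\epsilon .$$

Let $\epsilon$ tend to zero slowly in Theorem 3 and compare with Theorem 2(b). For $m\le k<2m$ and $\delta\ge2$, it follows that **an estimator with $k$ factors can be efficient over $\mathcal P(\delta)$ if and only if $\delta=o(p)$**. With $k=2m$, no condition on $\delta$ is needed.

The FWY weights fall short of this limit. For $m=1$, a fixed point of their iteration is a unit eigenvector $\hat u$ of $\sum_t\omega_tr_tr_t^\top$, where
$$\omega_t=\tfrac12\min\{1,\tau/\|P_{\hat u}^\perp r_t\|\}$$
and $\tau$ is an empirical quantile of the residual norms $\|P_{\hat u}^\perp r_t\|$.

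**Proposition 1.** *Let $m=1$, $\Sigma_e=I$ and $\|B\|^2=p$. Let $F_1=\sigma_1=\sqrt{(\delta-1)T}$ and $F_t=\sigma_t=1$ for $t\ge2$. If $T\le C_0p$ and $\delta\ge C$, this parameter lies in $\mathcal P(\delta)$, and whp every fixed point has*
$$\mathcal I(\mathrm{span}\,\hat u)\ge c\min(\delta,T).$$

This does not contradict the consistency theorems of FWY, which assume stationarity and light tails for the weighted data. It shows that one day with both types of shock makes Huber weighting inefficient as soon as $\delta$ diverges.

We turn to portfolios. Take $\Sigma_e=I$ and $\Sigma_r=B\Sigma_FB^\top+I$, so that the global shocks count toward risk. Call the market *diversifiable* if $\|P_B^\perp1_p\|^2\ge p/C_0$. Put $\psi=\mathrm{tr}(\Sigma_FJ^{-1})$. Since $\sigma_t\geq1$, we have $\psi\ge m/T$.

**Theorem 4.** *Consider diversifiable markets in $\mathcal P(\infty)$ with $\Sigma_e=I$, and let $T$ be large.*

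(a) $\mathrm{EV}(W_{\hat V})=O_p(p\psi/T)$.

(b) *Let $W$ be any portfolio rule, which may use every $(F_t,\sigma_t)$. For any shocks satisfying Assumption 2, some such market has $\mathbb P\{\mathrm{EV}(W)\ge c\psi\}\ge1/2$.*

(c) *Let $V$ be rotation-equivariant with at most $2m-1$ fitted factors, and let $\delta\ge2$. Some such market in $\mathcal P(\delta)$ has $\psi\le2m/T$ and*
$$\mathbb P\{\mathrm{EV}(W_V)\ge c(1+\delta/p)/T\}\ge1/3 .$$

When $p\asymp T$, parts (a) and (b) match. On the markets in (c), hedging $\hat V$ then gives $\mathrm{EV}=O_p(1/T)$, whereas $W_V$ is not even risk consistent once $\delta\ge pT$. Part (c) covers every PCA whose day weights depend only on inner products of returns. The factor $p/T$ in (a) comes from the dispersion bias of Goldberg, Papanicolaou and Shkolnik (2022), which we do not correct.

## 5 Conclusion

Under Assumptions 1 and 2, an $m$-factor method can adapt efficiently to both types of shock exactly as long as $\delta=o(p)$. Adapting to shocks of every size takes $2m$ fitted factors, and no more.

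Our idiosyncratic shocks multiply the whole error vector of a day. We do not treat outliers in single assets, serially dependent errors, or $T/p\to\infty$. The exponent in Theorem 1 has not been optimized.

## Appendix A. Basic Lemmas

We use three standard Gaussian bounds (Vershynin, 2018, Chapters 4–6). Under Assumption 1:

- **(G1)** $\|E\|\le C\sqrt p$ whp.
- **(G2)** If a projection $\Pi$ is independent of $e_t$, then $\big|\|\Pi e_t\|-\sqrt{\mathrm{tr}(\Pi\Sigma_e)}\big|\le C\sqrt{\log T}$ with probability at least $1-T^{-2}$.
- **(G3)** If $Z$ has $n$ independent $N(0,\Sigma_e)$ columns and $n\le u\le p$, then $\|Z^\top Z-pI\|+\|B^\top Z\|\le C\sqrt{up}$ with probability at least $1-4e^{-u}$.

**Lemma A.1.** *Let $M=G\tilde X^\top+N$, where $G$ has $m$ columns and $s_m(G)>0$. Let $\Pi$ and $\Pi'$ project onto the $m$ leading left and right singular vectors of $M$. Then*
$$\|(I-\Pi)G\tilde X^\top\|\le2\|N\|,\qquad\|(I-\Pi')\tilde X\|\le\frac{2\|N\|}{s_m(G)},\qquad\|(I-\Pi)M\tilde X\|\le\frac{2\|N\|^2}{s_m(G)} .$$

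*Proof.* We have $\|(I-\Pi)M\|=\|(I-\Pi')M^\top\|=s_{m+1}(M)\le\|N\|$, and $\|(I-\Pi)MM^\top\|=s_{m+1}(M)^2$. The first bound follows from $G\tilde X^\top=M-N$. For the other two, substitute $\tilde X=(M-N)^\top G(G^\top G)^{-1}$. ∎

The next lemma shows that Step 1 preserves the information and makes the noise nearly orthogonal. Put $\eta=T^{-1/4}\sqrt{\log T}$, so that $\eta=o(\gamma)$.

**Lemma A.2.** *Under Assumptions 1 and 2, whp $Y=(B\bar X^\top+Z)D$ for some matrices $\bar X,Z$ and a positive diagonal matrix $D$, where*
$$\|Z^\top Z-pI\|+\|B^\top Z\|\le C\eta p,\qquad\bar X^\top\bar X\succeq(1-C\eta)J,\qquad\|P_U^\perp B\|\le C\sqrt{p/T}.$$

*Proof.* The summands in Assumption 2 are bounded. By Chebyshev's inequality, whp every group has at most $p/2$ days, and its ordinary days have information at least $T/(2KC_0)$ in every direction. Condition on such an assignment. Then
$$\text{after any }n_0\text{ days are deleted from a group, the rest have }\textstyle\sum x_tx_t^\top\succeq cTI. \tag{A.1}$$

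*The rescaling.* Fix a group. Let $J_{-t}$ be its information without day $t$, and put $\ell_t=x_t^\top J_{-t}^{-1}x_t$. Let $\Pi_t$ project onto the orthogonal complement of the other returns in the group. Let $\Pi_t'$ project onto the orthogonal complement of those returns together with $\mathrm{col}(B)$. Both projections are independent of $e_t$.

The divisor in Step 1 is $d_t=\|\Pi_tr_t\|$, and
$$\|\Pi_t'e_t\|\le d_t/\sigma_t\le\|\Pi_te_t\|+\|\Pi_tBx_t\| .$$
For $u\ne t$ in the group, put $a_u=x_u^\top J_{-t}^{-1}x_t$. Then $\sum_ua_ux_u=x_t$ and $\sum_ua_u^2=\ell_t$. Since $\Pi_t(Bx_u+e_u)=0$, we get $\|\Pi_tBx_t\|\le\|E\|\sqrt{\ell_t}$.

Let $\kappa=\mathrm{tr}(\Pi\Sigma_e)$, where $\Pi$ projects onto the orthogonal complement of all returns in the group. Then $p/(2C_0)\le\kappa\le p$. Both $\mathrm{tr}(\Pi_t\Sigma_e)$ and $\mathrm{tr}(\Pi_t'\Sigma_e)$ are within $C$ of $\kappa$. Put $\rho_t=\sigma_t\sqrt\kappa/d_t$. By (G1) and (G2), whp for all $t$,
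$$1-C\eta\le1/\rho_t\le1+C\eta+C\sqrt{\ell_t}. \tag{A.2}$$
In particular, $\rho_t\le2$. The rescaled returns, multiplied by $\sqrt\kappa$, are $\rho_t(Bx_t+e_t)$. Lemma A.1 applies to them with $G=B$, with $\tilde X$ having rows $\rho_tx_t^\top$, and with $\|N\|\le C\sqrt p$. It gives $\|(I-\Pi')\tilde X\|\le C$.

*Days that are not set aside.* The diagonal entries of $\Pi'$ sum to $m$, so such a day has $\Pi'_{tt}\le m/n_0$. Take $\xi=J_{-t}^{-1}x_t$. Then $\|\tilde X\xi\|\le\rho_t\ell_t+2\sqrt{\ell_t}$, and $\|\xi\|^2\le C\ell_t/T$ by (A.1). Hence
$$\rho_t\ell_t=(\tilde X\xi)_t\le\sqrt{m/n_0}\,\big(\rho_t\ell_t+2\sqrt{\ell_t}\big)+C\sqrt{\ell_t/T}.$$
Thus $\rho_t\sqrt{\ell_t}\le Cn_0^{-1/2}$. By (A.2), $\sqrt{\ell_t}\le Cn_0^{-1/2}(2+C\sqrt{\ell_t})$, so $\ell_t\le C/n_0$. Using (A.2) again,
$$|\rho_t-1|\le C\eta\quad\text{on every day that is not set aside.} \tag{A.3}$$

*The pooled days.* For group $g$, let $X_g$ be $X$ with all rows set to zero except those of its remaining days. Put $Q_g=X_g(X_g^\top X_g)^{-1/2}$. Let $\hat Q_g$ hold the $m$ leading right singular vectors of the remaining rescaled returns, padded with zeros.

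The second bound of Lemma A.1, with (A.1) and (A.3), gives $\|P_{\hat Q_g}^\perp Q_g\|\le C\eta$. Both matrices have $m$ orthonormal columns. Hence, for some orthogonal $O_g$,
$$\|\mathrm{diag}(\rho)\hat Q_g-Q_gO_g\|\le C\eta .$$
The first bound of Lemma A.1, applied to the first group, gives $\|P_U^\perp B\|\le C\sqrt{p/T}$.

*Assembly.* Let the $T\times n$ matrix $A$ consist of the coordinate vectors of the set-aside days and the blocks $\mathrm{diag}(\rho)\hat Q_g$. The columns of $(BX^\top+E)A$ are positive multiples of those of $Y$. So we may take $\bar X=A^\top X$ and $Z=EA$.

Define $A^0$ in the same way from the blocks $Q_g$. It has orthonormal columns, and $\mathrm{col}(X)\subset\mathrm{col}(A^0)$. Moreover, $\|A-A^0O\|\le C\eta$ for an orthogonal $O$. This gives $\|\bar X\xi\|\ge(1-C\eta)\|X\xi\|$ for all $\xi$.

The matrix $A^0$ is determined by the set-aside days, for which there are at most $T^{Kn_0}$ choices. For each fixed choice, $EA^0$ has independent $N(0,\Sigma_e)$ columns. Apply (G3) with $u=2Kn_0\log T$ and take a union bound. Since $\|Z-EA^0O\|\le C\eta\sqrt p$, the bound on $Z$ follows. ∎

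## Appendix B. Proofs of the Main Results

### Proof of Lemma 1

Put $q=2m+2$. Take any $S'\subset S$ with $|S'|\le2m+1$, and define $v^0$ as in Step 3 with $S'$ in place of $S$. This vector is positive and lies in $\mathcal V$.

Replace $Y$, $\Phi$ and each $v$ by $YD_{v^0}^{-1}$, $D_{v^0}^{-1}\Phi$ and $(v_t/v^0_t)_t$. We may then assume that $v^0=1_n$. Let $H=P_\Phi$ and $M=I-H$. By (3.1) at $v^0$, we have $\|Ya\|^2\le2\|a\|^2$ whenever $\Phi^\top a=0$. Therefore
$$\|M\,\mathrm{diag}(v-v')\,M\|\le4\gamma\qquad\text{for all }v,v'\in\mathcal V. \tag{B.1}$$

*One perturbation that moves all of $S'$.* For $t\in S'$, let $w^{(t)}\in\mathcal V$ minimize the $t$th coordinate. Consider
$$\Delta=\sum_{t\in S'}c_t\,\mathrm{diag}(v^{(t)}-w^{(t)}),$$
with $c_t$ independent and uniform on $[-1,1]$. The coefficient of $c_t$ in $\Delta_{tt}$ is $\bar v_t-\underline v_t>\sqrt\gamma\,\bar v_t\ge\sqrt\gamma$. So $\mathbb P(|\Delta_{tt}|<\sqrt\gamma/q)\le1/q$. Since $|S'|<q$, we can fix the $c_t$ so that $|\Delta_{tt}|\ge\sqrt\gamma/q$ for all $t\in S'$. By (B.1), $\|M\Delta M\|\le4q\gamma$.

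*The doubled space.* Let
$$\mathcal W=\mathrm{col}(\Phi)+\mathrm{col}(\Delta\Phi),\qquad\dim\mathcal W\le2m .$$
We have $P_{\mathcal W}^\perp H=0$ and $P_{\mathcal W}^\perp\Delta H=0$, so $P_{\mathcal W}^\perp\Delta=P_{\mathcal W}^\perp M\Delta M$. Every $u\in\mathbb R^{S'}$ equals $\Delta u'$ for some $u'$ with $\|u'\|\le q\|u\|/\sqrt\gamma$. Hence
$$\|P_{\mathcal W}^\perp u\|\le\beta\|u\|\quad\text{for }u\in\mathbb R^{S'},\qquad\beta=4q^2\sqrt\gamma .$$
Choose $\gamma_m$ so that $\beta\le1/2$. Then $P_{\mathcal W}$ is injective on $\mathbb R^{S'}$, so $|S'|\le2m$. Thus $S$ has no subset of size $2m+1$, and from now on we take $S'=S$.

*The pooled part has low rank.* The orthogonal complement of $P_{\mathcal W}\mathbb R^S$ in $\mathcal W$ is $\mathcal W_0=\mathcal W\cap\mathbb R^{S^c}$. Its dimension is at most $2m-|S|$.

Any $w\in\mathcal W$ can be written as $w=P_{\mathcal W}u+P_{\mathcal W_0}w$, with $u\in\mathbb R^S$ and $\|u\|\le2\|w\|$. Then
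$$P_{S^c}w-P_{\mathcal W_0}w=-P_{S^c}P_{\mathcal W}^\perp u,$$
which has norm at most $2\beta\|w\|$. Since $\mathrm{col}(H)\subset\mathcal W$, the matrix $P_{S^c}H$ is within $2\beta$ of a matrix of rank at most $2m-|S|$. By the Eckart–Young theorem,
$$\|P_{\mathcal A}^\perp H\|=s_{2m-|S|+1}(P_{S^c}H)\le2\beta .$$

*All plausible variances.* Let $v\in\mathcal V$ be positive. For $t\in S$, the definition of $v^0$ gives $v_t\le\bar v_t\le q$. For $t\notin S$, both $v_t$ and $1$ lie in $[(1-\sqrt\gamma)\bar v_t,\bar v_t]$. Hence $v_t\le2$ and $|1/v_t-1|\le2\sqrt\gamma$ there.

Given $\phi\in\mathrm{col}(\Phi)$, let $a$ equal $D_v^{-2}\phi$ on $S$ and $P_{\mathcal A}\phi$ off $S$. Then $a\in\mathcal A$, because $\mathcal A\supset\mathbb R^S$. Finally,
$$\|D_v^{-1}\phi-D_va\|\le\sqrt2\,(2\sqrt\gamma+2\beta)\|\phi\|\le C_m\sqrt\gamma\,\|D_v^{-1}\phi\| .\qquad∎$$

### Proof of Theorem 1

Work on the event of Lemma A.2. The spaces $\mathrm{col}(U)$ and $\mathrm{col}(B)$ have equal dimension, so $\|P_B^\perp U\|=\|P_U^\perp P_B\|\le CT^{-1/2}$. It follows that
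$$s_m(U^\top B)\ge\sqrt p/2,\qquad\|U^\top Z\|\le C\eta\sqrt p . \tag{B.2}$$

We first show that $v^*_t=pD_{tt}^2$ defines a point of $\mathcal V$. Suppose that $\Phi^\top a=0$, and put $u=Da$. Then $U^\top B\bar X^\top u=-U^\top Zu$, so $\|\bar X^\top u\|\le C\eta\|u\|$ by (B.2). Therefore
$$\|Ya\|^2=\|B\bar X^\top u+Zu\|^2=(1+O(\eta))\sum_tv_t^*a_t^2 ,$$
and (3.1) holds because $\eta=o(\gamma)$. Also $\|y_t\|^2\ge\|P_B^\perp y_t\|^2\ge(1-C\eta)v_t^*$.

Put $\bar J=\bar X^\top\bar X$ and $Q=\bar X\bar J^{-1/2}$. Since $D^{-1}\Phi=\bar XB^\top U+Z^\top U$, the matrix
$$Q_1=D^{-1}\Phi\,(B^\top U)^{-1}\bar J^{-1/2}$$
satisfies $\|Q_1-Q\|\le C\eta$. By Lemma 1 at $v^*$, the matrix $Q_2=P_{D\mathcal A}Q_1$ satisfies $\|Q_2-Q\|\le C\sqrt\gamma$.

The columns of
$$YD^{-1}Q_2=B\bar J^{1/2}Q^\top Q_2+ZQ_2$$
lie in $\hat V$. Applying $P_{\hat V}^\perp$ gives
$$\|P_{\hat V}^\perp B\bar J^{1/2}\|\le\|Z\|\,\|Q_2\|\,\|(Q^\top Q_2)^{-1}\|\le(1+C\sqrt\gamma)\sqrt p .$$
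The theorem follows from $J\preceq(1+C\eta)\bar J$ and $\sqrt\gamma=T^{-1/10}$. ∎

### Proof of Theorem 2

Give the columns $b_j$ of $B$ independent $N(0,\Sigma_e)$ priors. Assumption 1(b) then holds whp, so it suffices to bound probabilities averaged over the prior. Given the data and the shocks,
$$B=\mu+\Xi(I+J)^{-1/2}, \tag{B.3}$$
where $\mu$ is the posterior mean and $\Xi$ has independent $N(0,\Sigma_e)$ columns.

Let $z\sim N(0,\Sigma_e)$, and fix a vector $\theta$ and a subspace $V$ of bounded dimension. Then $\|P_V^\perp(\theta+z)\|^2$ has mean $p+\|P_V^\perp\theta\|^2-O(1)$ and variance $O(p+\|P_V^\perp\theta\|^2)$. So, uniformly in $\theta$ and $V$,
$$\|P_V^\perp(\theta+z)\|^2=(1+o_p(1))\big(p+\|P_V^\perp\theta\|^2\big). \tag{B.4}$$

**(a)** Apply (B.3) and (B.4) to $B\xi$, where $\xi$ is a unit eigenvector of $J$. Its eigenvalue is at least $T/C_0$, so $\mathcal I(V)\ge1-o_p(1)$.

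**(b)** *The markets.* Let $\Sigma_e=I$, $\lambda=\lfloor T/m\rfloor-2$, $f^2=\delta T/4$ and $c_*=1/(50m)$. Let $h>1$ solve
$$\frac{(h^2-1)^2}{f^2(h^2+1)}=\frac{c_*}{pT}.$$
Each factor $j$ has $\lambda+2$ days of its own, on which the other factors vanish.

- On $\lambda$ of them, the factor and the volatility equal one.
- On the other two, the factor equals $f$. Their volatilities are $(1,h)$ or $(h,1)$, according to a sign $\varsigma_j\in\{+,-\}$.

Leftover days have $F_t=0$ and $\sigma_t=1$. The signs are independent and uniform.

Put $\nu_1=1/f^2$, $\nu_2=h^2/f^2$ and $\nu=\nu_1+\nu_2$. For all signs,
$$\Sigma_F=\frac{2f^2+\lambda}{T}I,\qquad J=\Lambda I,\qquad\Lambda=\lambda+\frac1{\nu_1}+\frac1{\nu_2}\in[\delta T/4,\delta T].$$
These shocks satisfy Assumption 2 and $\delta/2\le\|\Sigma_F\|\le\delta$. Also $(\nu_2-\nu_1)^2/\nu=c_*/(pT)$.

*The signs cannot be learned.* For factor $j$, let $y_1,y_2$ be the two shock-day returns divided by $f$. Let $y_0$ be the mean of its $\lambda$ other returns. These statistics are sufficient. Given the signs, they are independent across factors and across assets.

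For one asset, put $u=(y_1+y_2)/2$ and $d=y_1-y_2$. Then $d$ has variance $\nu$ and is independent of $y_0$. The law of $(u,y_0)$ does not depend on the sign, and $\mathrm{Var}(u\mid y_0)\ge1/(1+\lambda)\ge1/T$. The sign enters only through $\mathrm{Cov}(u,d)=\mp(\nu_2-\nu_1)/2$.

The conditional correlation of $u$ and $d$ given $y_0$ is therefore $\mp\varrho$, with $\varrho^2\le c_*/(4p)$. The Kullback–Leibler divergence between the two signs is $2\varrho^2/(1-\varrho^2)\le c_*/p$ per asset. By Pinsker's inequality, the data laws under any two sign vectors are within $\sqrt{mc_*/2}=1/10$ in total variation.

Let $(\hat\jmath,\hat\varsigma)$ be any data-dependent choice of a factor and a sign. If the data were independent of the signs, $\varsigma_{\hat\jmath}=\hat\varsigma$ would have probability $1/2$. Hence
$$\mathbb P(\varsigma_{\hat\jmath}=\hat\varsigma)\ge2/5. \tag{B.5}$$

*The $2m$ posterior means are far from every smaller subspace.* Under sign $+$, the posterior mean of $b_j$ is
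$$\mu_j^+=\frac{\lambda y_0+y_1/\nu_1+y_2/\nu_2}{1+\Lambda}.$$
Exchanging $\nu_1$ and $\nu_2$ gives $\mu_j^-$. Thus $\mu_j^+-\mu_j^-=gd$, with $g=(1/\nu_1-1/\nu_2)/(1+\Lambda)$.

Since $1+\lambda\le2f^2$, the number $1+\Lambda$ lies between $1/\nu_1+1/\nu_2$ and three times that sum. Therefore
$$\frac{c_*}{9pT}\le g^2\nu\le\frac{c_*}{pT}.$$

Condition on the signs and consider one asset. The posterior mean for the true sign has variance $\Lambda/(1+\Lambda)$. It is uncorrelated with $d$, because $b_j$ is. So the covariance matrix of $(\mu_j^+,\mu_j^-)$ has smallest eigenvalue at least its determinant over its trace, which is at least $g^2\nu/3$.

Let $\mathcal M$ be the $p\times2m$ matrix with columns $\mu_j^\pm$. Its rows are independent Gaussian vectors with a common block-diagonal covariance matrix. After whitening the rows, the law of large numbers gives $s_{2m}(\mathcal M)^2\ge c_*/(54T)$ whp.

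Since $\dim V<2m$, some unit vector $\xi$ has $\mathcal M\xi\perp V$. Hence $\|P_V^\perp\mathcal M\|\ge s_{2m}(\mathcal M)$. Let $\mu_{\hat\jmath}^{\hat\varsigma}$ be the column of $\mathcal M$ farthest from $V$. Whp its squared distance from $V$ is at least $c_*/(108mT)$.

By (B.5), this column is the true posterior mean of $b_{\hat\jmath}$ with probability at least $2/5$. Now use (B.3), (B.4) and $\Lambda\ge\delta T/4$. With probability at least $2/5-o(1)$,
$$\max_j\Lambda\|P_V^\perp b_j\|^2\ge(1-\epsilon)(p+c\delta),\qquad c=\frac{c_*}{432m}. \tag{B.6}$$
The left side is at most $p\,\mathcal I(V)$. ∎

### Proof of Theorem 3

Hold out each day independently with probability $\pi=(\epsilon/4m)^2$. Whp the retained days satisfy the assumptions with $2C_0$ in place of $C_0$. Whp the held-out ordinary days have information at least $c\pi TI$.

Let $J'$ be the information of all held-out days. Since $\mathbb E\,\mathrm{tr}(J^{-1}J')=\pi m$, Markov's inequality gives $J'\preceq\sqrt\pi J$ with probability at least $1-\epsilon/4$.

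Let $V$ be the output of Algorithm 1 on the retained days. By Theorem 1, $\mathcal I(V)\le1+\epsilon$ with probability at least $1-\epsilon/2$. Condition on the split and on such a $V$. Then $s_m(P_VB)\ge\sqrt p/2$.

Define $\hat L\subset V$ as the span of the $m$ leading left singular vectors of the held-out vectors $P_Vr_t/\|r_t\|$. This is the spherical PCA of Locantore et al. (1999), run inside $V$. All sums below are over held-out days. Put
$$\rho_t^2=\frac p{\|Bx_t+e_t\|^2},\qquad\bar\rho_t^2=\frac p{p+\|Bx_t\|^2},\qquad\zeta_t=\frac{\bar\rho_t^2}{\rho_t^2}-1 .$$
Then $\bar\rho_t\le1$, $\bar\rho_t^2\|x_t\|\le1$ and $\mathbb E\zeta_t^2\le C/p$. By (G2) with the projections $I$ and $P_B$, whp all $|\zeta_t|\le1/2$.

Apply Lemma A.1 with $G=P_VB$, with $\tilde X$ having rows $\rho_tx_t^\top$, and with $N$ having columns $\rho_tP_Ve_t$. We have $\tilde X^\top\tilde X\succeq c\pi TI$. Since $\mathbb E\|P_Ve_t\|^2\le C$, we also have $\|N\|^2=O_p(T)$ and
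$$\|N\tilde X\|\le\Big\|\sum_t\bar\rho_t^2P_Ve_tx_t^\top\Big\|+2\sum_t|\zeta_t|\,\|P_Ve_t\|=O_p\big(\sqrt T+T/\sqrt p\big)=O_p(\sqrt T).$$
The third bound of Lemma A.1 now gives
$$\|(P_V-P_{\hat L})B\,\tilde X^\top\tilde X\|\le\|N\tilde X\|+4\|N\|^2/\sqrt p=O_p(\sqrt T).$$
Hence $\|(P_V-P_{\hat L})B\|^2=O_p(\pi^{-2}T^{-1})$. Finally, $\|J\|\le\delta T$ because $\sigma_t\ge1$, and so
$$\mathcal I(\hat L)\le\mathcal I(V)+\frac{\delta T}p\|(P_V-P_{\hat L})B\|^2\le1+\epsilon+O_p(\pi^{-2})\,\frac\delta p .\qquad∎$$

### Proof of Proposition 1

Every $x_t$ equals one, so $J=T$, and $\Sigma_F\le\delta$. If $\theta$ is the angle between $\hat u$ and $B$, the inefficiency is $T\sin^2\theta$. We may therefore assume that $\sin\theta\le1/4$.

Whp, uniformly in $t$, we have $\|e_t\|^2=(1+o(1))p$ and $B^\top e_t=o(p)$. So both $|\hat u^\top(B+e_t)|$ and $\|P_{\hat u}^\perp(B+e_t)\|$ are at least
$$\big(\sqrt{15}/4-1/4-o(1)\big)\sqrt p\ge\sqrt p/2 .$$
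In particular, $\tau\ge\sqrt p/2$.

A fixed point satisfies
$$\sum_t\omega_t(\hat u^\top r_t)P_{\hat u}^\perp r_t=0 .$$
The term $t=1$ has norm $\frac12|\hat u^\top r_1|\min(\|P_{\hat u}^\perp r_1\|,\tau)\ge F_1p/8$.

Let $R_-$ hold the other returns. By (G1), the sum of the other terms has norm at most
$$\|P_{\hat u}^\perp R_-\|\,\|R_-\|\le Cp\,(T\sin\theta+\sqrt T).$$
Thus $\sqrt T\sin\theta\ge c\sqrt{\delta-1}-1$, which proves the claim when $\delta$ exceeds a large constant. ∎

### Proof of Theorem 4

Put $A=B\Sigma_F^{1/2}$ and $w=P_B^\perp1_p$. Write $1_p=w+B\beta$, where $\|\beta\|^2\le2$. Since $\Sigma_F\succeq J/T\succeq I/C_0$, we have $s_m(A)^2\ge cp$. Hence
$$\|w\|^2\le1/R_{\min}\le\|w\|^2+C .$$

**(a)** Write $V=\hat V$. Let $O$ be a uniformly random orthogonal map that fixes $\mathrm{col}(B)$ pointwise. By equivariance, $OV$ has the same law as $V$. Averaging over $O$ and using Theorem 1 gives $\|P_Vw\|^2=O_p(1)$. In the same way, for any nonrandom matrix $\Gamma$ with $m$ rows,
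$$\|\Gamma^\top B^\top P_V^\perp w\|^2=O_p\big(\|P_V^\perp B\Gamma\|_F^2\big)=O_p\big(p\,\mathrm{tr}(\Gamma^\top J^{-1}\Gamma)\big).$$

Taking $\Gamma=\beta$ gives
$$\|P_V^\perp1_p\|^2\ge\|w\|^2-\|P_Vw\|^2+2\beta^\top B^\top P_V^\perp w\ge\|w\|^2-O_p(\sqrt{p/T}).$$
Hence $\|W_V\|^2/R_{\min}\le1+O_p(1/T)$.

Taking $\Gamma=\Sigma_F^{1/2}$ gives
$$\|A^\top P_V^\perp1_p\|\le\|A^\top P_V^\perp w\|+\|P_V^\perp A\|\,\|P_V^\perp B\beta\|=O_p\big(\sqrt{p\psi}\sqrt{p/T}\big).$$
Hence $\|A^\top W_V\|^2/R_{\min}=O_p(p\psi/T)$. Adding the two bounds proves (a), because $\psi\ge m/T$.

For (b) and (c), use the priors from the proof of Theorem 2. Under them $\|P_B1_p\|=O_p(1)$, so the market is diversifiable whp. Moreover,
$$A^\top W^*=R_{\min}(I+A^\top A)^{-1}A^\top1_p=O_p(p^{-3/2}).$$
Every portfolio satisfies
$$W^\top\Sigma_rW-R_{\min}=(W-W^*)^\top\Sigma_r(W-W^*)\ge\|A^\top(W-W^*)\|^2 .$$
Therefore, whp,
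$$\sqrt{\mathrm{EV}(W)}\ge\sqrt{p/2}\,\|A^\top W\|-O_p(1/p). \tag{B.7}$$

**(b)** By (B.3), given the data, $A^\top W$ is Gaussian with covariance matrix $\|W\|^2\Sigma_F^{1/2}(I+J)^{-1}\Sigma_F^{1/2}$. Since $\|W\|^2\ge1/p$, its largest eigenvalue is at least $\psi/(2mp)$.

A normal variable exceeds one tenth of its standard deviation in absolute value with probability at least $0.9$. Now apply (B.7), noting that $\sqrt\psi\ge T^{-1/2}$ dominates $1/p$.

**(c)** In the markets of Theorem 2(b), $\psi=m(2f^2+\lambda)/(T\Lambda)\le2m/T$. Let $b$ be the column of $B$ farthest from $V$. By (B.6), with probability at least $2/5-o(1)$,
$$\|P_V^\perp b\|^2\ge c(p+\delta)/(\delta T).$$

The joint law of $(B,V)$ is invariant under all rotations. So, given $\|P_V^\perp b\|$, the ratio $b^\top P_V^\perp1_p/\|P_V^\perp b\|$ is distributed as one coordinate of a uniform vector of length $\sqrt p$. For large $p$, its absolute value exceeds $1/10$ with probability at least $0.9$.

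On both events,
$$\|A^\top W_V\|^2\ge\frac\delta2\cdot\frac{(b^\top P_V^\perp1_p)^2}{p^2}\ge\frac{c(p+\delta)}{p^2T}.$$
The two events occur together with probability at least $0.36-o(1)$, and (B.7) completes the proof. ∎
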